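# Chance Constraints Can Double the Order of LQG: Lower Bounds for Indirect Feedback Stochastic MPC with Kalman Filtering

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a plant with $n$ states, the linear-quadratic-Gaussian (LQG) controller stores $n$ numbers. The stochastic model predictive control scheme of Muntwiler, Wabersich, Miklos and Zeilinger enforces half-space chance constraints and stores $2n$: a Kalman estimate and a nominal state. We show that this doubling is unavoidable in the worst case, if one controller must serve all initial means for which the scheme is feasible. For every $n\ge4$, every probability level in $(1/2,1)$ and every Lipschitz bound $\Lambda$, we construct a stable plant with two inputs and six state constraints on which every $\Lambda$-Lipschitz controller needs at least $2n-5$ states. The controller may be nonlinear, time-varying and randomized, whereas the scheme itself has an absolute Lipschitz constant on these plants. We also consider deterministic controllers that act on the Kalman estimate and initialize their own state continuously. For every $\eta>0$, they can need $(1-\eta)n$ states besides the filter, even if they may violate each constraint with probability $1/5$. This second construction uses many inputs and constraints, but their number need not grow with $n$.

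## I. Introduction

In unconstrained LQG control, the Kalman estimate contains everything that the controller has to remember. Muntwiler et al. [1] extend LQG to half-space chance constraints by combining a Kalman filter (KF) with indirect feedback stochastic model predictive control (SMPC). Their indirect output feedback SMPC (IOF-SMPC) satisfies the constraints in closed loop, and a suitable design reduces to LQG whenever LQG is feasible. To achieve this, it runs a nominal copy of the plant next to the filter, so its order is twice that of LQG.

The two copies follow the same model and start from the same point. It is therefore natural to ask whether a better design could merge them, or replace the nominal state by a few scalars. We show that in general it cannot, even if the cost is ignored and only the constraints have to be met.

*Related Work:* Indirect feedback was introduced in [2] and compared with direct feedback in [3]. Later variants with an interpolated initial state [4] or risk-averse constraints [5] retain the nominal state.

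Two results show that the filter alone suffices in other settings. For chance constraints imposed only in stationary operation, [6] designs a static gain acting on the Kalman estimate. For a fixed initial distribution, [7] replaces the optimal history-affine covariance steering policy by one that is affine in the current estimate. The offsets of that policy contain the planned mean trajectory, and thus change with the initial mean.

It is well known that optimal policies of constrained Markov decision processes can depend on the initial distribution [8], and that the state can be augmented by constraint budgets [9]. Memory limitations have been studied for unconstrained LQG [10] and for partially observed decision processes [11]. We are not aware of an earlier lower bound on the controller order in chance-constrained LQG.

Our use of the Borsuk–Ulam theorem follows the lower bounds for continuous encoders in [12]. Our second bound adapts the median argument of [13], bounds information by cumulative prediction error as in [14], and applies Gromov's waist inequality [15], [16].

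*Contribution:* In Section III, we construct for each Lipschitz bound a plant on which every controller obeying that bound needs $2n-5$ states to satisfy the constraints from all feasible initial means (Theorem 1). The controller need not contain a KF. In the worst case, the order of IOF-SMPC can thus be reduced by at most five.

That example tolerates only a very small loss in the probability level. Section IV allows a large loss, for deterministic controllers that observe the plant through the KF. With continuous initialization, almost $n$ additional states remain necessary at the level $4/5$, however close to one the level of IOF-SMPC is (Theorem 2). Without continuity, the required number of bits per plant state is unbounded.

## II. Problem Formulation

Consider the plant
$$x(k+1)=Ax(k)+Bu(k)+w(k),\qquad y(k)=Cx(k)+w_y(k),\tag{1}$$
with $x(k)\in\mathbb R^n$. The variables $x(0)\sim\mathcal N(\mu,\Sigma_0)$, $w(k)\sim\mathcal N(0,\Sigma_w)$ and $w_y(k)\sim\mathcal N(0,\Sigma_y)$ are independent, with positive definite covariances. For all $k\ge0$ and finitely many $j$, we require
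$$\Pr(h_j^{x\top}x(k)\le1)\ge p,\qquad \Pr(h_j^{u\top}u(k)\le1)\ge p,\tag{2}$$
where $p\in(1/2,1)$ and the probability is over $x(0)$ and the noise. In the examples we allow any positive right-hand side in place of $1$.

We write $\varphi$ and $\Phi$ for the standard normal density and distribution function, $\bar\Phi=1-\Phi$, and $q=\Phi^{-1}(p)>0$. The norm $\|\cdot\|$ is Euclidean and $\mathrm{sd}$ denotes standard deviation. All our plants are Schur stable, hence stabilizable and detectable.

The filter of [1] uses the stationary Kalman gain $L$:
$$\hat x(k)=(I-LC)\big(A\hat x(k-1)+Bu(k-1)\big)+Ly(k),\qquad \hat x(0)=\mu.\tag{3}$$
Thus $\mathcal N(\mu,\Sigma_0)$ represents everything known at time $0$, and the first new measurement is $y(1)$. We use this convention for all controllers.

IOF-SMPC applies $u(k)=v(k)+K(\hat x(k)-z(k))$, where $z(k+1)=Az(k)+Bv(k)$ and $z(0)=\mu$. The errors $e=x-z$, $\hat e=\hat x-z$ and $\Delta=x-\hat x$ are centered Gaussian and do not depend on $v$. At each time, the scheme minimizes a quadratic cost with weights $Q,R\succ0$ over a horizon $N$. It imposes a terminal constraint and the tightened constraints
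$$h_j^{x\top}z(k)\le1-q\,\mathrm{sd}(h_j^{x\top}e(k)),\qquad h_j^{u\top}v(k)\le1-q\,\mathrm{sd}(h_j^{u\top}K\hat e(k))\tag{4}$$
along the prediction. As in [1, Ass. 3], $K$ is the linear-quadratic regulator (LQR) gain and the terminal weight $P$ solves the Riccati equation. Completing the square turns the objective, up to a constant, into
$$\sum_{i=0}^{N-1}\|v_{i|k}-Kz_{i|k}\|^2_{R+B^\top PB}.\tag{5}$$
The nominal trajectory is therefore a deterministic function of $\mu$.

An *instance* consists of all the above data except $\mu$. Let $\mathcal F$ be the set of $\mu$ for which the MPC problem remains feasible at all times. For $\mu\in\mathcal F$, (4) implies (2) [1, Thm. 1].

**Definition 1 (Controller).** A controller of order $d$ is a sequence of measurable maps
$$(u(0),\zeta(1))=g_0(\mu),\qquad (u(k),\zeta(k+1))=g_k(\zeta(k),y(k)),\quad k\ge1,\tag{6}$$
with $\zeta(k)\in\mathbb R^d$. It is *$\Lambda$-Lipschitz* if every $g_k$ is. It is *randomized* if the maps depend measurably on a seed that is independent of $\mu$ and of the plant's randomness. The seed does not count towards the order. The controller is *$p'$-safe* if (2) holds with $p'$ in place of $p$ for every $\mu\in\mathcal F$.

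LQG has order $n$, with state $A\hat x(k-1)+Bu(k-1)$. IOF-SMPC appends $z(k)$, so it is a $p$-safe controller of order $2n$.

Note that the same maps must serve every $\mu\in\mathcal F$. If they could be redesigned for each $\mu$, the nominal trajectory could be stored in the maps themselves. Some regularity is also needed for order to be meaningful, since one real number can encode any finite vector.

## III. A Lower Bound on the Controller Order

The plant below contains a circulating load. One pair of constraints forces the controller to reproduce the Kalman estimate of this load. Two further pairs force it to recall the prior mean of the same load. We then show that these two vectors cannot share storage.

### A. Plant and Error Dynamics

Let $n\ge4$, $T=n-2$, $\lambda\in[1/2,1)$ and $s^2=2/(1-\lambda^2)$. We will let $\lambda\to1$, that is, $s\to\infty$. The state is $x=(\xi,\beta,\gamma)$, with $\xi=(\xi_0,\dots,\xi_{T-1})$ and scalars $\beta,\gamma$. With the cyclic shift $(S\xi)_i=\xi_{(i+1)\bmod T}$, set
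$$\begin{aligned}
\xi(k+1)&=\lambda S\xi(k)+w_\xi(k),\\
\beta(k+1)&=\lambda\beta(k)+u_\beta(k)+w_\beta(k),\\
\gamma(k+1)&=\xi_0(k)-u_\gamma(k)+w_\gamma(k),\\
y(k)&=\xi(k)+w_y(k),
\end{aligned}\tag{7}$$
with $\Sigma_w=I$ and $\Sigma_y=I$. Let $\ell\in(1/2,2/3)$ solve $\ell=(\lambda^2\ell+1)/(\lambda^2\ell+2)$, and choose
$$\Sigma_0=\mathrm{diag}(\ell I_T,\ s^2-\ell,\ 1+\ell),\qquad Q=I,\qquad R=\mathrm{diag}\big(1,\ (s^2-1)^{-1}\big).$$

The load $\xi$ is autonomous, and $\ell$ is its stationary posterior variance. Under any controller, the components $\hat\xi$ and $\hat\beta$ of (3) are therefore exact conditional means, and
$$\hat\xi(k)=(1-\ell)\lambda S\hat\xi(k-1)+\ell y(k),\qquad \hat\beta(k+1)=\lambda\hat\beta(k)+u_\beta(k).\tag{8}$$
The error $\xi(k)-\hat\xi(k)$ has covariance $\ell I$ and is independent of the measurements up to time $k$. Each component of $\xi(k)$ has variance
$$V_k=\lambda^{2k}\ell+(1-\lambda^{2k})s^2/2\le\ell+k,$$
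which increases to $s^2/2$. The error $\beta(k)-\hat\beta(k)$ is independent of $\xi$ and of all measurements. Its variance is $s^2-V_k$.

The LQR problem decouples. Its solution is $u_\beta=K_\beta\beta$ with $|K_\beta|\le1$, and $u_\gamma=\kappa\xi_0$ with $\kappa=1-s^{-2}$. The matrix $R+B^\top PB$ is diagonal.

### B. Constraint Tightening and MPC Solution

We impose the six constraints
$$\pm(\xi_0-\beta)\le qs,\qquad \pm(\xi_0+\beta)\le qs+2,\qquad \pm\gamma\le\bar\gamma:=q\sqrt{1+\ell+s^{-2}},\tag{9}$$
each with probability $p$.

Since $\hat\beta$ receives no innovation, $\hat e_\beta\equiv0$. Hence $e_{\xi_0}(k)\pm e_\beta(k)$ has variance $s^2$ at every time. Moreover, $e_\gamma(0)$ has variance $1+\ell$, and
$$e_\gamma(k+1)=\Delta_{\xi_0}(k)+s^{-2}\hat e_{\xi_0}(k)+w_\gamma(k)$$
has variance $1+\ell+s^{-4}(V_k-\ell)$. The tightened constraints are thus
$$z_\beta=z_{\xi_0},\qquad |z_{\xi_0}|\le1,\qquad |z_\gamma|\le\bar\gamma_k,\tag{10}$$
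where $\bar\gamma_k=\bar\gamma-q\,\mathrm{sd}(e_\gamma(k))$ is nonincreasing with limit $\bar\gamma_\infty>0$. We take any $N\ge2$ and the terminal set
$$\{z:\ z_\beta=z_{\xi_0},\ \|z_\xi\|_\infty\le1,\ |z_\gamma|\le\bar\gamma_\infty\}.$$

**Lemma 1 (MPC Solution).** For every $a\in[-1,1]^T$, the mean $\mu(a)=(a,a_0,0)$ lies in $\mathcal F$. IOF-SMPC is $\Lambda_0$-Lipschitz for an absolute constant $\Lambda_0$.

*Proof.* The terminal set contains $\mu(a)$ and satisfies (10) at all times. It is invariant under $v=(\lambda(z_{\xi_1}-z_\beta),\,z_{\xi_0})$. This gives initial and recursive feasibility.

The equality in (10) forces $v_\beta(k)=\lambda(z_{\xi_1}(k)-z_\beta(k))$. In (5), the inputs $v_\gamma$ decouple over time. Hence $v_\gamma(k)$ is the projection of $\kappa z_{\xi_0}(k)$ onto the interval with center $z_{\xi_0}(k)$ and radius $\bar\gamma_{k+1}$. These formulas are globally Lipschitz in $z$, with an absolute constant. The norms of $A,B,C,K$ are bounded by absolute constants. So is that of $L$: its $\xi$-block is $\ell I$, its $\beta$-row vanishes, and its $\gamma$-row has one nonzero entry, $\lambda\ell/(\lambda^2\ell+2)$. ∎

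### C. Inputs Forced by the Constraints

In this subsection and the next, constants in $O(\cdot)$ depend only on $T$ and $p$.

**Lemma 2 (Forced Inputs).** Consider a $(p-s^{-3})$-safe controller, possibly randomized, and the initial mean $\mu(a)$ with $a\in[-1,1]^T$. Let $2\le k\le T+1$ and $i=(k+1)\bmod T$. As $s\to\infty$,
$$\mathbb E\min\{1,(u_\gamma(k)-\hat\xi_0(k))^2\}=O(s^{-2}).\tag{11}$$
If $|a_i|=1$, then also
$$\mathbb E\min\{1,(\hat\beta(k+1)-a_i)^2\}=O(s^{-1}).\tag{12}$$

*Proof.* Define $H(c,v)=\bar\Phi(c+v)+\bar\Phi(c-v)-2\bar\Phi(c)$. We always have $H\ge-2$. For $c\ge0$,
$$H(c,v)=2\varphi(c)\int_0^{|v|}e^{-r^2/2}\sinh(cr)\,dr\ \ge\ \tfrac12c\varphi(c)\min\{1,v^2\},\tag{13}$$
because $\sinh(cr)\ge cr$ and $1-e^{-v^2/2}\ge\frac14\min\{1,v^2\}$. Below we condition on the seed and on $y(1),\dots,y(k)$.

Conditionally, $\gamma(k+1)$ is Gaussian with mean $\hat\xi_0(k)-u_\gamma(k)$ and variance $1+\ell$. Put
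$$c=\frac{\bar\gamma}{\sqrt{1+\ell}}=q+O(s^{-2}),\qquad v=\frac{\hat\xi_0(k)-u_\gamma(k)}{\sqrt{1+\ell}}.$$
The violation probabilities of the two constraints on $\gamma(k+1)$ sum to $\mathbb EH(c,v)+2\bar\Phi(c)$. By safety, this sum is at most $2\bar\Phi(q)+2s^{-3}$. Hence $\mathbb EH(c,v)=O(s^{-2})$, and (13) gives (11).

For (12), let $a_i=1$. The case $a_i=-1$ follows by reversing all signs. Write $\lambda\hat\xi_1(k)=\lambda^{k+1}+X$, where $X$ is centered Gaussian with variance $\lambda^2(V_k-\ell)\le k$. Conditionally, $\xi_0(k+1)\pm\beta(k+1)$ is Gaussian with mean $\lambda^{k+1}+X\pm\hat\beta(k+1)$ and variance $t^2=s^2-\mathrm{Var}(X)$. Now put
$$c=\frac{qs+1-\lambda^{k+1}-X}{t},\qquad v=\frac{\hat\beta(k+1)-1}{t}.$$
At time $k+1$, the constraints $\xi_0-\beta\le qs$ and $\xi_0+\beta\le qs+2$ are violated with probabilities $\mathbb E\bar\Phi(c+v)$ and $\mathbb E\bar\Phi(c-v)$, respectively. Since $t^2+\mathrm{Var}(X)=s^2$ and $1-\lambda^{k+1}\le2(k+1)s^{-2}$,
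$$\mathbb E\bar\Phi(c)=\bar\Phi\Big(q+\frac{1-\lambda^{k+1}}{s}\Big)\ge\bar\Phi(q)-O(s^{-3}).$$
Safety therefore gives $\mathbb EH(c,v)\le O(s^{-3})$.

For large $s$, the event $|X|\le qs/2$ implies $c\in[q/2,2q]$. Its complement has probability at most $2e^{-q^2s^2/(8k)}$. Using (13) on this event and $H\ge-2$ on its complement, we obtain $\mathbb E\min\{1,v^2\}=O(s^{-3})$. Since $t\le s$, multiplying by $s^2$ gives (12). ∎

### D. Necessity of Both States

**Theorem 1 (Order Doubling).** Let $n\ge4$, $p\in(1/2,1)$ and $\Lambda>0$. There are $\delta>0$ and an instance with $n$ states, two inputs and six state constraints such that:

1. IOF-SMPC is a $p$-safe, $\Lambda_0$-Lipschitz controller of order $2n$, where $\Lambda_0$ is an absolute constant.
2. Every $(p-\delta)$-safe, $\Lambda$-Lipschitz controller, deterministic or randomized, has order at least $2n-5$.

*Proof.* We use (7) and (9) with $s$ large and $\delta=s^{-3}$. Part 1 follows from Lemma 1. For part 2, suppose that such a controller has order $d\le2n-6=2T-2$.

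We first make Lemma 2 pointwise. For a fixed seed and $2\le k\le T+1$, regard
$$u_\gamma(k)-\hat\xi_0(k)\qquad\text{and}\qquad\hat\beta(k+1)-a_{(k+1)\bmod T}\tag{14}$$
as functions of $(a,y(1),\dots,y(T+1))$. Restrict them to the box $\|a\|_\infty\le1$, $\|y(j)\|_\infty\le3$. Restrict the second function further to the two facets $a_{(k+1)\bmod T}=\pm1$. By (6) and (8), these functions have a Lipschitz constant that depends only on $\Lambda$ and $T$.

The measurements do not depend on the controller or the seed. They are jointly Gaussian, with bounded mean and with covariance between $I$ and $O(1)I$. Their density on the box is therefore bounded below, uniformly in $a$ and $s$.

For each function $f$ in (14), integrate $\min\{1,f^2\}$ with respect to Lebesgue measure on its domain, and add these finitely many integrals. By Lemma 2, the sum has expectation $O(s^{-1})$ over the seed. Fix a seed for which it is $O(s^{-1})$. If a Lipschitz function on a box exceeds a given size at one point, it exceeds half that size on a set of fixed positive volume. Hence, for $s$ large in terms of $n,p,\Lambda$ only, every function in (14) has absolute value less than $6^{-T}$ throughout its domain.

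Now consider the continuous map
$$(a,y(1))\ \longmapsto\ (\zeta(2),\hat\beta(2))\in\mathbb R^{d+1}$$
on the boundary of $[-1,1]^T\times[-3,3]^T$. Radial projection identifies this boundary with the sphere of dimension $2T-1\ge d+1$ and preserves antipodes. By the Borsuk–Ulam theorem [17], the map takes the same value at two points $\pm(a,y(1))$. Continue both histories with $y(2)=\dots=y(T+1)=0$. By (6) and (8), they produce the same $u(k)$ and $\hat\beta(k+1)$ for $2\le k\le T+1$.

Suppose first that $\|a\|_\infty=1$. Choose $k$ in this range with $|a_{(k+1)\bmod T}|=1$. The common value $\hat\beta(k+1)$ is then within $6^{-T}$ of both $1$ and $-1$, which is impossible.

Otherwise $\|y(1)\|_\infty=3$, and (8) gives $\|\hat\xi(1)\|_\infty\ge3\ell-(1-\ell)\ge1$. Along the continued history, $\hat\xi(k)=((1-\ell)\lambda S)^{k-1}\hat\xi(1)$, with $(1-\ell)\lambda\ge1/6$. Thus $|\hat\xi_0(k)|\ge6^{-T}$ for some $k$ in the range. The two histories give opposite values of $\hat\xi_0(k)$. The common input $u_\gamma(k)$ cannot be at distance less than $6^{-T}$ from both, a contradiction. ∎

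Note that the instance depends on $\Lambda$, while $\Lambda_0$ does not. The same proof applies with any prescribed common modulus of continuity in place of the Lipschitz bound.

**Remark 1 (Cost).** The lower bound places no requirement on the cost. For the means $\mu(a)$, the nominal state and input decay exponentially, so IOF-SMPC attains the average cost of unconstrained LQG. On these problems it is optimal in average cost and within five states of optimal in order.

## IV. Relaxed Probability Levels

The tolerance $\delta$ in Theorem 1 is very small. We now show that the nominal state remains necessary under a large tolerance, for controllers with the architecture of [1].

**Definition 2 (Two-Stage Controller).** A two-stage controller with $d$ additional states consists of the filter (3) and maps as in (6), with $\hat x(k)$ in place of $y(k)$.

IOF-SMPC is such a controller with $\zeta=z$ and $d=n$. Its state $z(1)$ depends continuously on $\mu$, through the solution of a strictly convex parametric quadratic program.

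### A. Plant and Constraints

We need input constraints that detect every large input. The following standard construction is of Kashin type [18].

**Lemma 3 (Constraint Directions).** There is an absolute constant $C_0$ with the following property. For every $m\ge3$, there are $J\le C_0m$ unit vectors $f_j\in\mathbb R^m$ such that $\|u\|\ge C_0\sqrt m$ implies $|f_j^\top u|>1$ for at least $99\%$ of the indices $j$.

*Proof.* If $f$ is uniform on the unit sphere, its one-dimensional marginals have density at most $\sqrt m$. Thus $\Pr(|f^\top u|\le1)\le1/200$ whenever $\|u\|\ge400\sqrt m$. The slabs $\{f:|f^\top u|\le1\}$ form a class of Vapnik–Chervonenkis dimension $O(m)$. By the uniform law of large numbers [19], a sample of size $O(m)$ estimates all their probabilities within $1/200$, with positive probability. Take such a sample. ∎

Fix $\tau\in(0,1]$ and define
$$U=\{u:|f_j^\top u|\le\tau\ \text{for all }j\},\qquad \rho=2C_0\tau\sqrt m.$$
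Every point of $U$ has norm at most $\rho/2$. Let $\Theta$ be a symmetric $1/2$-net of the unit sphere in $\mathbb R^m$ with at most $2\cdot5^m$ points. Then $\|u\|\le2\max_{\theta\in\Theta}\theta^\top u$ for all $u$.

The plant has $n=(T+2)m$ states, in blocks $x_0,\dots,x_{T+1}\in\mathbb R^m$:
$$\begin{aligned}
x_0(k+1)&=x_1(k)-u(k)+w_0(k),\\
x_l(k+1)&=x_{l+1}(k)+w_l(k),\quad 1\le l\le T,\\
x_{T+1}(k+1)&=w_{T+1}(k).
\end{aligned}\tag{15}$$
Let $C=I$, $\Sigma_0=I$, $\Sigma_w=I/(T+2)$ and $\Sigma_y=\nu I$. With $\kappa=\tau/(2q+4)$, choose $Q=I$ and $R=(\kappa^{-1}-1)I$, so that $Kx=\kappa x_1$. The constraints are
$$\theta^\top x_0\le3q\quad(\theta\in\Theta),\qquad \pm f_j^\top u\le2\tau\quad(1\le j\le J).\tag{16}$$
We take $N\ge T+2$ and the terminal set $\{0\}$. Put $D=Tm$. For $a=(a_1,\dots,a_T)\in U^T\subset\mathbb R^D$, let $\mu(a)=(0,0,a_1,\dots,a_T)$.

**Lemma 4 (Feasibility and Available Information).** For sufficiently small $\nu>0$, the following hold.

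1. $\mu(a)\in\mathcal F$ for all $a\in U^T$.
2. Fix a deterministic two-stage controller and a value of $\zeta(1)$. For every $a$ that leads to this value, the law of $(u(1),\dots,u(T))$ can be reproduced from one observation
$$Y=(-u(0),a)+G,\qquad G\sim\mathcal N(0,I_{m+D}),\tag{17}$$
and independent noise, by a rule that does not depend on $a$.

*Proof.* The stationary prediction covariance dominates $\Sigma_w$. Hence $\|L\|\le1$ and $\|I-L\|\le\nu(T+2)$. The recursion
$$\Delta(k+1)=(I-L)(A\Delta(k)+w(k))-Lw_y(k+1)$$
shows that $\Delta(k)\to0$ in mean square as $\nu\to0$, uniformly over $k\ge1$.

The block $e_1(k)$ is unaffected by the input and has covariance at most $2I$. For small $\nu$, the standard deviation of $\hat e_1(k)$ in any unit direction is therefore at most $2$. That of $e_0(k)$ is at most $\sqrt2+2\kappa+1\le3$. So the state constraints are tightened by at most $3q$, and the input constraints by at most $2q\kappa\le\tau$.

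The choice $v(k)=z_1(k)\in U$ keeps $z_0\equiv0$ and reaches the origin at time $T+1$. The origin is feasible at all times, so shifted plans remain feasible. This proves part 1.

For part 2, let
$$\iota(k)=\hat x(k)-A\hat x(k-1)-Bu(k-1)=A\Delta(k-1)+w(k-1)-\Delta(k).$$
The vector $(\iota(1),\dots,\iota(T))$ is centered Gaussian, and its law depends on neither $\mu$ nor the controller. As $\nu\to0$, its covariance tends to $\mathrm{diag}(AA^\top+\Sigma_w,\Sigma_w,\dots,\Sigma_w)$. For small $\nu$, the covariance thus dominates $\mathrm{diag}(AA^\top,0,\dots,0)$, where $AA^\top=\mathrm{diag}(I_{m+D},0)$.

Since $\hat x(1)=(-u(0),a,0)+\iota(1)$, we can generate $(\hat x(1),\iota(2),\dots,\iota(T))$ from $Y$ by padding with zeros and adding independent Gaussian noise. Together with $\zeta(1)$, these data determine $u(1),\dots,u(T)$. ∎

We fix such a $\nu$ from now on.

### B. Initial Means That Share a Controller State

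The constraints require $u(l)$ to track $a_l$ without amplifying the noise in (17). The next lemma shows that one controller state can achieve this only for a thin set of means.

**Lemma 5 (Volume Bound).** Consider a deterministic, $4/5$-safe two-stage controller. Let $\mathcal A\subset U^T$ be a nonempty set on which $a\mapsto\zeta(1)$ is constant. Let $\mathcal A^+\subset\mathbb R^D$ be its open $\sqrt T$-neighborhood. Then
$$\ln\mathrm{vol}(\mathcal A^+)\le-(1-\alpha)\frac D2\ln m+O(D),\qquad \alpha=C_1\tau^2+\frac1T.\tag{18}$$
Here $C_1$ is absolute, and the constant in $O(D)$ depends only on $p$.

*Proof.* We show that repeated observations (17) would locate $a$ accurately while carrying little information. Put $r=3q+4$.

*Consequences of safety.* By Lemma 3, an input of norm at least $\rho$ violates at least $0.99J$ of the $2J$ input constraints. The deterministic input $u(0)$ can violate none, so $\|u(0)\|<\rho$. For $1\le l\le T$, the expected number of violations by $u(l)$ is at most $2J/5$.

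Moreover, $x_0(l+1)$ equals $a_l-u(l)$ plus a centered Gaussian vector of covariance at most $2I$. Since $\bar\Phi(4/\sqrt2)<0.01$, we obtain
$$\Pr(\|u(l)\|>\rho)\le0.41,\qquad \Pr\big(\theta^\top(a_l-u(l))>r\big)\le0.21\quad(\theta\in\Theta).\tag{19}$$

*An estimator.* Let $a\in\mathcal A$, and take $i$ independent observations (17). By Lemma 4, they yield independent copies $u^1,\dots,u^i$ of $u(l)$. Call a copy *bounded* if its norm is at most $\rho$. Let $M_\theta$ be a median of $\theta^\top u^j$ over the bounded copies, or zero if there are none. Let $\hat a_l$ be the least-norm minimizer of $\max_\theta|\theta^\top\hat a_l-M_\theta|$ over $U$.

To analyze this estimator, set $W^j=a_l-u^j$ for bounded copies and $W^j=0$ otherwise. Define
$$t=\frac{200\rho}{\sqrt i},\qquad \psi(x)=\min\Big\{1,\frac{(x-r)_+}{t}\Big\},\qquad Z=\max_{\theta\in\Theta}\frac1i\sum_{j=1}^i\psi(\theta^\top W^j).$$
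The function $\psi$ is $1/t$-Lipschitz, $\|W^j\|\le2\rho$, and $\mathbb E\psi(\theta^\top W^j)\le0.21$ by (19). Symmetrization and the contraction principle [20], with independent random signs $\epsilon_j$, give
$$\mathbb EZ\le0.21+\frac2t\,\mathbb E\Big\|\frac1i\sum_j\epsilon_jW^j\Big\|\le0.21+\frac{4\rho}{t\sqrt i}=0.23.$$

We now apply the bounded differences inequality [20] to $Z$ and to the fraction of bounded copies. With probability at least $1-2e^{-0.0032i}$, we have $Z\le0.27$ and at least $0.55i$ copies are bounded. In that case, for each $\theta$, fewer than half of the bounded copies satisfy $\theta^\top(a_l-u^j)\ge r+t$. By symmetry of $\Theta$, it follows that $|M_\theta-\theta^\top a_l|\le r+t$ for all $\theta$. Hence $\|\hat a_l-a_l\|\le4(r+t)$.

In the remaining case, $\|\hat a_l-a_l\|\le\rho$. Using $e^{-x}\le1/x$ and summing over $l$, we get
$$\mathbb E\|\hat a-a\|^2\le D\Big(\frac{32r^2}{m}+\frac{C_1\tau^2}{i}\Big)\tag{20}$$
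with an absolute constant $C_1$.

*The information bound.* Let $X$ be uniform on $\mathcal A^+$. Let $a$ be the first point, in a fixed countable dense subset of $\mathcal A$, with $\|X-a\|<\sqrt T$. Put $c=(-u(0),a)$, which is a function of $X$. Take $m$ observations $Y^j=c+G^j$ with independent noises $G^j$. Let $\Omega$ collect the auxiliary noise of Lemma 4.

Let $\hat c_i$ be any estimate of $c$ computed from $\Omega,Y^1,\dots,Y^i$. The Gaussian maximum entropy inequality and $\ln(1+x)\le x$ bound the conditional mutual information by
$$\mathsf I(X;Y^{i+1}\mid\Omega,Y^1,\dots,Y^i)\le\tfrac12\mathbb E\|c-\hat c_i\|^2.$$
For $i=0$, we take $\hat c_0=0$ and use $\|c\|^2\le(T+1)\rho^2=O(D)$. For $i\ge1$, we estimate $a$ by (20). We estimate $-u(0)$ by the sample mean, whose mean square error is $m/i=D/(Ti)$. The chain rule then gives
$$\mathsf I(X;Y^1,\dots,Y^m\mid\Omega)\le\alpha\frac D2\ln m+O(D).\tag{21}$$

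With all $m$ observations, (20) and $T=D/m$ give $\mathbb E\|X-\hat a\|^2=O(D/m)$. By the maximum entropy inequality again, the differential entropy of $X$ given $\Omega,Y^1,\dots,Y^m$ is at most $-\frac D2\ln m+O(D)$. Adding (21) bounds the entropy of $X$, which equals $\ln\mathrm{vol}(\mathcal A^+)$. ∎

### C. Necessity of the Nominal State

Let $\mathsf g_D$ denote standard Gaussian measure on $\mathbb R^D$, and $\mathbb B^D$ the closed unit ball. We use three published results.

- **Šidák's inequality [21].** The Gaussian measure of a finite intersection of slabs, each symmetric about the origin, is at least the product of their measures.
- **Caffarelli's contraction theorem [22].** For a convex body $\mathcal K\subset\mathbb R^D$, some $1$-Lipschitz map $\mathbb R^D\to\mathcal K$ sends $\mathsf g_D$ to $\mathsf g_D(\cdot\mid\mathcal K)$.
- **Gromov's waist inequality [15], [16, Thm. 1.1].** If $1\le d\le D$, every continuous map $\mathbb R^D\to\mathbb R^d$ has a fiber $E$ with $\mathsf g_D(E+t\mathbb B^D)\ge\mathsf g_d(t\mathbb B^d)$ for all $t>0$.

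**Theorem 2 (Relaxed Constraints).** Let $p\in[4/5,1)$ and $\eta\in(0,1)$. There are $m_0$ and $T_0$ such that, for all $m\ge m_0$ and $T\ge T_0$, some instance with $n=(T+2)m$ states, $m$ inputs and at most $2\cdot5^m+2C_0m$ constraints has the following property. IOF-SMPC is $p$-safe with $n$ additional states, while every deterministic, $4/5$-safe two-stage controller satisfies:

1. If $\mu\mapsto\zeta(1)$ is continuous on $\mathcal F$, then $d\ge(1-\eta)n$.
2. If this map takes at most $M$ values on $\mathcal F$, then $\log_2M\ge(1-\eta)\frac n2\log_2m$.

*Proof.* We use (15) and (16). Choose $\tau$ and $T_0$ so that $\alpha\le\eta/3$ and $D/n\ge1-\eta/3$ for all $T\ge T_0$. Constants below depend only on $p$ and $\tau$.

Let $\pi$ be the law $\mathcal N(0,\tau^2I_D)$ conditioned on $U^T$. By Šidák's inequality, the conditioning event has probability at least $2^{-JT}\ge2^{-C_0D}$. The density of $\pi$ is therefore at most $e^{O(D)}$. For every set $\mathcal A$ as in Lemma 5,
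$$\pi(\mathcal A^+)\le m^{-(1-\alpha)D/2}e^{O(D)}.\tag{22}$$

In case 2, at most $M$ such sets cover $U^T$. Summing (22) gives
$$\ln M\ge\big(1-\alpha-O(1/\ln m)\big)\frac D2\ln m.$$

In case 1, we may assume $1\le d\le D$: a larger $d$ already satisfies the claim, and a constant state can be added if $d=0$. Apply Caffarelli's theorem to $\tau^{-1}U^T$ and multiply by $\tau\le1$. This gives a $1$-Lipschitz map $\Psi:\mathbb R^D\to U^T$ that sends $\mathsf g_D$ to $\pi$.

Apply the waist inequality to the composition of $\Psi$ with $a\mapsto\zeta(1)$, and let $E$ be the resulting fiber. Then $\zeta(1)$ is constant on $\mathcal A=\Psi(E)$, and $\Psi$ maps $E+\frac12\sqrt T\,\mathbb B^D$ into $\mathcal A^+$. Since $d\le Tm$, the ball $\frac12\sqrt T\,\mathbb B^d$ contains the centered cube of side $1/\sqrt m$. Hence
$$\pi(\mathcal A^+)\ge\mathsf g_d\big(\tfrac12\sqrt T\,\mathbb B^d\big)\ge\Big(\frac{\varphi(1/2)}{\sqrt m}\Big)^d.$$
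Comparison with (22) gives $d\ge(1-\alpha-O(1/\ln m))D$.

Finally, choose $m_0$ so that both $O(1/\ln m)$ terms are at most $\eta/3$. The claims follow from $(1-2\eta/3)(1-\eta/3)\ge1-\eta$. ∎

Note that fixing $m=m_0$ and increasing $T$ keeps the numbers of inputs and constraints fixed as $n\to\infty$. These numbers are very large, and we have not tried to optimize them. Part 2 needs no continuity, and so also covers controllers that switch between stored modes. Both parts use that the initialization is deterministic and that the second stage sees only the estimate.

## V. Conclusion

We showed that half-space chance constraints can double the order needed for output feedback control of a linear Gaussian plant from all feasible initial means. Under any prescribed Lipschitz bound, some plant requires $2n-5$ controller states, compared with the $2n$ of IOF-SMPC. For deterministic two-stage controllers with continuous initialization, almost $n$ states besides the KF can be required even when each constraint may be violated with probability $1/5$. It remains open whether the gap of five states can be closed, and whether the second bound has an analogue for randomized controllers or for controllers with direct access to the measurements.
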